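# Data-independent local minima of non-metric MDS for noisy high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-metric multidimensional scaling (MDS) fits an embedding together with a monotonic transformation of the input distances. Damrich and Kobak (2026) showed that high-dimensional noise drives metric MDS to a data-independent disk. They argued that non-metric MDS resists until the noise dimension $d$ reaches order $D^4/\sigma^4$, for signal scale $D$ and noise level $\sigma$. Here we show that this robustness does not extend to local minima. Take any bounded signal distribution in fixed dimension and append Gaussian noise, with $d$ at least an arbitrarily small fixed multiple of $D^4/\sigma^4$. For every $\varepsilon>0$ and large $n$, with high probability, at least $n!\,e^{-n^\varepsilon}$ labelings of the optimal uninformative planar embedding are spurious local minima of the full-batch non-metric stress. Near each of them the loss does not depend on the data at all, and almost all of them have at most chance-level accuracy, up to $o(1)$. We measure their robustness by a margin $\delta$ and prove matching bounds: the fraction of labelings with margin at least $\delta$ is $\exp(-\Theta(\delta^2n))$, for $\delta$ between $n^{-1/2+\varepsilon}$ and a small constant. Constant margins occur in the plane, but not in any fixed embedding dimension $p\ge3$.

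## 1 Introduction

When all input distances are equal, the optimal planar MDS embedding of many points fills a disk, with density increasing towards the rim (Mattner, 1992; Buja et al., 1994). Damrich and Kobak (2026) proved that global minimizers of metric MDS stay close to this disk when the distances are concentrated, as they are under high-dimensional noise. As a remedy they proposed non-metric MDS (Kruskal, 1964), which uses only the order of the distances and is therefore unaffected by concentration as such.

Non-metric MDS is optimized by local search, so one would like its robustness to hold for all local minima. We show that it does not. The monotonic transformation is allowed to be constant, and a constant transformation turns any dataset into the equidistant one. The disk is therefore always a candidate solution. The question is whether the data points can be placed on it so that the constant transformation is the best one. This imposes $\binom n2-1$ simultaneous inequalities, and a random placement violates them. We prove that they can nevertheless be met, even when the noise is far below the level at which non-metric MDS is predicted to fail.

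For a bounded signal with appended Gaussian noise and large $n$, our contributions are:

1. we construct $n!\,e^{-n^\varepsilon}$ spurious local minima of planar non-metric MDS that consist of exactly the same points as the uninformative embedding;
2. we give matching upper and lower bounds on their number as a function of their margin;
3. we show that almost all of them are uninformative in triplet and $k$NN accuracy;
4. we show that the margins tend to zero in every fixed embedding dimension $p\ge3$.

## 2 Related Work

The closest idea is due to de Leeuw and Stoop (1984), who inserted the constant transformation into Kruskal's stress to bound its *global* minimum from above. We show that the resulting configuration is itself a *local* minimum for typical noisy data. Equal-distance solutions are also a known nuisance in unfolding (Kruskal and Carroll, 1969; Busing, 2010), and non-metric MDS has degenerate solutions for strongly clustered data (Borg and Groenen, 2005). Those solutions have near-zero stress. Ours have stress-1 close to $0.42$, even when a perfect fit exists.

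Rigorous work on local minima has mostly concerned metric losses. Non-global minimizers exist for stress (Trosset and Mathar, 1997) and for squared stress (Song et al., 2024). For squared stress with exact and complete data, they disappear when the embedding dimension is raised (Criscitiello et al., 2025; Criscitiello, 2026), and one extra dimension suffices (Yan and Zhao, 2026). For triplet-based ordinal embeddings, experiments suggest that local optima are rarely an obstacle (Vankadara et al., 2019). We are not aware of an earlier theorem on the existence or number of spurious local minima of non-metric stress for random data.

Our construction exploits hubness, the tendency of points with small norm to be close to all other points (Radovanović et al., 2010).

## 3 Background

**Notation.** Let $m=\binom n2$ and $M=\lfloor m/2\rfloor$. For a pair $e=ij$, write $D_e$ for its input distance. For an embedding $Z=(z_1,\dots,z_n)$ in $\mathbb R^p$, write $\ell_e=\|z_i-z_j\|$, let $\bar\ell$ be the mean of these lengths, and put $W_e=\ell_e-\bar\ell$.

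We assume that the $D_e$ are distinct. Let $B_k$ be the $k$ pairs with the smallest $D_e$, and $T_k$ the $k$ pairs with the largest. We view them as graphs on $\{1,\dots,n\}$, with degree vectors $b_k$ and $t_k$.

**Non-metric MDS.** The average non-metric stress is
$$
\mathcal L(Z)=\min_f\frac1m\sum_e\big(\ell_e-f(D_e)\big)^2,\qquad f\text{ non-decreasing},\quad \frac1m\sum_e f(D_e)^2=1 .
$$
The choice $f\equiv1$ gives the *null stress* $\mathcal L_0(Z)=\frac1m\sum_e(\ell_e-1)^2$, which does not involve the data.

**The uninformative embedding.** Let $Y=(y_1,\dots,y_n)$ be any centered global minimizer of $\mathcal L_0$. For a permutation $\omega$, the *labeling* $Y^\omega$ puts data point $i$ at position $y_{\omega(i)}$. The limiting shape of $Y$ is known.

**Theorem 1** (Mattner, 1992; Buja et al., 1994). *The functional $S[\rho]=\iint(\|x-y\|-1)^2\,d\rho(x)\,d\rho(y)$ has a unique centered minimizer $\rho^*$ among probability measures on $\mathbb R^p$. For $p\ge3$ it is uniform on a sphere. For $p=2$ it has density $2\pi^{-2}\big((\pi/4)^2-\|x\|^2\big)^{-1/2}$ on the disk of radius $\pi/4$, and $S[\rho^*]=1-\pi^2/12$.*

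For $p=2$, the mean distance under $\rho^*$ is $\pi^2/12$, and on the closed disk
$$
V(x):=\int\|x-y\|\,d\rho^*(y)=\frac{\|x\|^2}2+\frac{\pi^2}{16}. \tag{1}
$$
Both formulas are derived in the appendix of Damrich and Kobak (2026).

**Noise model.** The data points are $x_i=(s_i,\xi_i)$, with Euclidean distances $D_{ij}$. The signals $s_i$ are i.i.d. from an arbitrary law on $\mathbb R^q$ whose support has diameter at most $D$. The noise vectors $\xi_i\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of the signals, with $d\ge1$ and $\sigma>0$. We fix $q$ and an arbitrarily large $\theta>0$, and assume
$$
D^2\le\theta\sigma^2\sqrt d,\qquad\text{that is,}\qquad d\ge\theta^{-2}D^4/\sigma^4 . \tag{2}
$$
The signal law, $d$ and $\sigma$ may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in these choices. Any fixed bounded signal with any fixed $d$ and $\sigma$ satisfies (2) for some $\theta$.

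## 4 The uninformative disk traps non-metric MDS

Define the *margin* of an embedding by
$$
\operatorname{mar}(Z)=\min_{1\le k\le M}\ \min\Big\{\frac1k\sum_{e\in B_k}W_e,\ -\frac1k\sum_{e\in T_k}W_e\Big\}.
$$
A positive margin means that, for every $k$, the $k$ closest data pairs are drawn longer than average and the $k$ farthest are drawn shorter. We call $Y^\omega$ a *trap* if its margin is positive.

**Lemma 2** (Traps are spurious local minima). *Let $\operatorname{mar}(Y^\omega)\ge\delta>0$. For every $Z$ with $\max_i\|z_i-y_{\omega(i)}\|<\delta/4$, the optimal transformation is $f\equiv1$ and $\mathcal L(Z)=\mathcal L_0(Z)$. Hence $Y^\omega$ minimizes $\mathcal L$ on this neighborhood. It is not a global minimizer.*

In particular, a trap is a fixed point of the usual alternation between isotonic regression and SMACOF steps. Our main result counts the traps.

**Theorem 3** (Number of traps). *Let $p=2$ and $\varepsilon>0$, and assume the noise model with (2). There are $c,C>0$, depending only on $\theta$, such that with high probability, for all $\delta\in(0,c]$,*
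$$
\exp\big(-C\delta^2n-n^\varepsilon\big)\ \le\ \frac{\#\{\omega:\operatorname{mar}(Y^\omega)\ge\delta\}}{n!}\ \le\ \exp\big(-c\,\delta^2n\big).
$$

Taking $\delta=n^{-1/2}$ and decreasing $\varepsilon$ gives at least $n!\,e^{-n^\varepsilon}$ traps. Taking $\delta=c$ gives traps around which every point can move a fixed distance, independent of $n$ and $d$, while the loss stays independent of the data.

The stress-1 of every trap tends to $\sqrt{1-\pi^2/12}\approx0.42$. For comparison, a signal on a line with $d=1$ gives exactly planar data, so the global minimum of $\mathcal L$ is then zero.

Traps are so numerous that most of them behave like random labelings. The *triplet accuracy* is the fraction of triples $(i,j,l)$ with $\|z_i-z_j\|<\|z_i-z_l\|$, among those where $j$ is in the nearer and $l$ in the farther half of the data as seen from $i$.

**Corollary 4** (Traps are uninformative). *In the setting of Theorem 3, fix any division of the data into classes, and let $\alpha$ be the largest class proportion. There is $C'=C'(\theta)$ such that, with high probability, for every $\delta\in(0,c]$, all but a fraction $o(1)$ of the labelings with margin at least $\delta$ have*

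- *triplet accuracy at most $\frac12+C'\delta+n^{-1/2+\varepsilon}$, and*
- *leave-one-out $10$NN accuracy at most $\alpha+C'\delta+n^{-1/2+\varepsilon}$.*

Appendix A proves Lemma 2, the upper bound in Theorem 3, and the corollary.

> **The disk persists:** In large samples from the noise model, the data-independent disk is a local minimum of planar non-metric MDS, even if $d$ is only a small fixed fraction of $D^4/\sigma^4$.

## 5 Constructing the traps

By (1), points near the rim are far from the others on average, and points near the center are close to them. We therefore turn the data slightly inside out: points that occur in many close pairs are biased towards the rim, and points that occur in many distant pairs towards the center.

The difficulty is to satisfy the constraints for all $k$ at once with a very weak bias. This includes the extreme pairs, which can be dominated by a few points. The construction needs three properties of the distance order.

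**Proposition 5** (Deterministic criterion). *Let $p=2$, $\kappa\in(0,1]$, $\eta\in(0,1/100]$ and $L=n^\eta$. Suppose that*

- **(A1)** *$B_k$ is a matching for $k\le L^{22}$;*
- **(A2)** *$\langle b_k,t_{k'}\rangle\le L\,k\max(k',\sqrt n)/n$ for all $k,k'\le M$;*
- **(A3)** *some $g\in[-1,1]^n$ with $\sum_ig_i=0$ has $\langle g,b_k\rangle\ge\kappa k$ and $\langle g,t_k\rangle\le-\kappa k$ for all $k\le M$.*

*There are $c,C>0$, depending only on $\kappa$, such that for $n\ge n_0(\kappa,\eta)$ and $\delta\in(0,c]$, a fraction at least $\exp(-C\delta^2n-L^{17})$ of all labelings have margin at least $\delta$.*

Condition (A2) limits how often a point is in both close and distant pairs. Condition (A3) asks for a centrality score, which in the noise model comes from the norm of the noise vector.

**Proposition 6.** *In the noise model with (2), there is $\kappa=\kappa(\theta)>0$ such that, for every sufficiently small $\eta>0$, conditions (A1)–(A3) hold with high probability.*

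Choosing $\eta\le\varepsilon/17$ gives the lower bound in Theorem 3. The propositions are proved in Appendices B and C.

## 6 Constant margins disappear in three dimensions

For $p\ge3$ the uninformative embedding is asymptotically a sphere, so it has no center and no rim. This defeats every labeling, and not only our construction.

**Theorem 7.** *Fix $p\ge3$ and $\delta>0$, and assume the noise model with (2). With high probability, no labeling $Y^\omega$ has margin at least $\delta$.*

The proof, in Appendix D, rests on the positivity that also underlies distance covariance (Székely et al., 2007).

## 7 Discussion

The advantage of non-metric MDS reported by Damrich and Kobak (2026) cannot be strengthened to a guarantee for all local minima in the plane. Such a guarantee fails, for large $n$, at every fixed fraction of their noise threshold. This supports their use of classical MDS as initialization, because a descent method started below the stress $\mathcal L_0(Y)$ can never reach a trap.

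Our results are asymptotic, and the proofs give no practical bound on the required $n$. They concern the full-batch loss. We do not claim that a random start is likely to end in a trap, and the fraction of labelings that are traps does tend to zero (Remark 10).

**Future work.** It remains open whether traps with vanishing margin exist for $p\ge3$, and how quickly mini-batch optimization escapes a planar trap.

## A Labelings of the uninformative embedding

In the appendices, unnamed constants $c,C>0$ may change from line to line. They never depend on $n$ or $d$. The next two lemmas are standard; see de Leeuw (1984) and Damrich and Kobak (2026) for the first, and Maurey (1979) for the second.

**Lemma 8.** *The points $y_i$ are distinct and satisfy $\|y_i\|\le1$. Their empirical measure converges weakly to $\rho^*$, and $\mathcal L_0(Y)\to S[\rho^*]$.*

*Proof.* If $y_i=y_j$, the one-sided derivatives of $\mathcal L_0$ for moving $y_i$ in two opposite directions have negative sum. This is impossible at a minimum. Stationarity then reads $ny_i=\sum_{j\ne i}(y_i-y_j)/\|y_i-y_j\|$, so $\|y_i\|\le1$.

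Comparison with an i.i.d. sample from $\rho^*$ gives $\mathcal L_0(Y)\le S[\rho^*]$. The value of $S$ at the empirical measure is $\mathcal L_0(Y)+O(1/n)$. Every weak limit is therefore a centered minimizer of $S$, and Theorem 1 applies. ∎

In particular, $|W_e|\le2$ for every labeling, and $\bar\ell$ does not depend on the labeling.

**Lemma 9.** *Let $\Psi$ be a function of independent uniformly random bijections on disjoint index sets. Suppose that exchanging the images of $i$ and $j$ changes $\Psi$ by at most $c_i+c_j$. Then $\mathbb P(\Psi-\mathbb E\Psi\ge t)\le\exp\big(-t^2/(8\sum_ic_i^2)\big)$.*

*Proof.* Reveal the images in order of decreasing $c_i$. Two possible images of $i$ can be coupled by an exchange with a later index. The martingale increment at $i$ is thus at most $2c_i$ in absolute value, and Azuma's inequality applies. ∎

**Proof of Lemma 2.** Each $W_e$ changes by less than $\delta$ between $Y^\omega$ and $Z$, so $Z$ has positive margin. Put $X_k=\sum_{e\in B_k}W_e$. Since $X_m=0$, a positive margin gives $X_k>0$ for all $1\le k<m$.

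Let $f_1\le\dots\le f_m$ be the transformed distances in increasing order, with mean $\bar f\le1$. Summation by parts gives
$$
\sum_ef(D_e)\,\ell_e=m\bar f\,\bar\ell-\sum_{k=1}^{m-1}(f_{k+1}-f_k)X_k. \tag{3}
$$
This is at most $m\bar\ell$, with equality only for $f\equiv1$. Hence $\mathcal L(Z)=\mathcal L_0(Z)\ge\mathcal L_0(Y)$.

The average of $X_M$ over all labelings is zero, so some other labeling has $X_M<0$. For that labeling, let $f$ be the normalization of $1-t\mathbf 1_{B_M}$. Then $\bar f=1-O(t^2)$, so (3) exceeds $m\bar\ell$ for small $t>0$. Its stress is therefore below $\mathcal L_0(Y)$. ∎

**Proof of the upper bound in Theorem 3.** Margin at least $\delta$ requires $X_M\ge\delta M$. For a uniform labeling, $X_M$ has mean zero, and Lemma 9 applies with $c_i=2n$. ∎

**Proof of Corollary 4.** For a uniform labeling, the mean triplet accuracy is at most $1/2$. An exchange of two points changes it by $O(1/n)$.

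For the $10$NN accuracy, break all ties by fixed rules. Given the data points at the ten neighbors of a position, the point at that position is uniform among the other $n-10$. So the mean accuracy is at most $\alpha n/(n-10)$. Each position is a neighbor of at most $70$ others, as one sees by dividing the plane around it into seven sectors of angle less than $60^\circ$. An exchange therefore changes this accuracy by $O(1/n)$ too.

By Lemma 9, either accuracy exceeds its bound for a fraction at most $\exp(-c\,C'^2\delta^2n-c\,n^{2\varepsilon})$ of all labelings. For large $C'$, this is negligible compared with the lower bound in Theorem 3. ∎

**Remark 10.** Under (A1), the fraction of traps tends to zero. For fixed $k$ and a uniform labeling, $X_1,\dots,X_k$ converge in law to the first steps of a centered non-degenerate random walk. The probability that such a walk stays non-negative for $k$ steps tends to zero as $k\to\infty$.

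## B From the distance order to traps

We prove Proposition 5 in seven steps. Throughout, $n$ is large, and $\lambda$ is a parameter with
$$
L^8/\sqrt n\le\lambda\le\kappa/1000 .
$$
We will use that $\|b_k\|$ and $\|t_k\|$ are at least $\max(\sqrt k,\,k/\sqrt n)$.

**Step 1: Scores.** Define
$$
\beta_i=\max_{k\le M}\frac{b_k(i)}{\|b_k\|},\qquad\tau_i=\max_{k\le M}\frac{t_k(i)}{\|t_k\|}.
$$
Group the indices $k$ by the value of $\lfloor\log_2\|b_k\|\rfloor$, and keep the largest index of each group. The vectors $b_k$ increase with $k$. So $\beta$ is bounded coordinatewise by twice the sum of the $O(\log n)$ retained unit vectors $b_k/\|b_k\|$. The same holds for $\tau$. With (A2), this gives for all $k\le M$
$$
\|\beta\|^2,\|\tau\|^2\le L,\qquad\langle\tau,b_k\rangle\le\frac{L^2k}{\sqrt n},\qquad\langle\beta,t_k\rangle\le L^2\Big(1+\frac k{\sqrt n}\Big). \tag{4}
$$

**Step 2: Pinning the dominant points.** Let
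$$
H_T=\{i:\tau_i\ge L^{-5}\},\qquad H_B=\{i:\beta_i\ge L^{-2}\}\setminus H_T,\qquad H=H_T\cup H_B.
$$
By (4), $|H_T|\le L^{11}$ and $|H_B|\le L^5$. By (A1), we can split $H_B$ into two sides so that none of the first $L^{22}$ pairs lies within one side.

By Lemma 8, every neighborhood of $0$ or of $\pm(\pi/4,0)$ contains a positive fraction of the positions. We can therefore assign $H_T$ to positions within $o(1)$ of the origin, and the two sides of $H_B$ to positions within $o(1)$ of $\pm(\pi/4,0)$. Call the remaining $n'$ data points and positions *free*.

**Step 3: A biased random labeling.** For free $i$, put
$$
h_i=\lambda g_i+L(\beta_i-\tau_i),\qquad\text{so that}\quad|h_i|\le\lambda+1/L.
$$
Draw independent signs $u_i$ with $\mathbb Eu_i=h_i$, and let $N$ be the number of negative signs. Assign the points with $u_i=-1$ uniformly at random to the $N$ free positions closest to the origin. Assign the other free points uniformly at random to the rest.

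We have $|\sum_{\rm free}h_i|\le|H|+2L^{3/2}\sqrt n$. By Hoeffding's inequality, with probability $1-o(1)$ the value $N$ is *admissible*, meaning $|n'-2N|\le L^2\sqrt n$.

Fix an admissible $N$. Given the signs, the mean of $W_e$ is a function $w_e^N(u)$ that is affine in each sign. Its values and coefficients are at most $2$ in absolute value. For a pair of free points,
$$
w^N_{ij}(u)=a_0+a_1(u_i+u_j)+a_2u_iu_j ,
$$
with coefficients depending only on $N$.

The average of $W_e$ over all pairs of free positions is $O(|H|/n)$. It also equals $a_0+2a_1\bar u+a_2\bar u^2+O(1/n)$, where $\bar u=1-2N/n'$. Hence $|a_0|\le CL^2/\sqrt n$.

By Lemma 8, $2a_1$ converges to the difference between the means of $V$ over the outer and inner halves of $\rho^*$. Under $\rho^*$, the quantity $\sqrt{1-(4\|x\|/\pi)^2}$ is uniform on $[0,1]$. So (1) gives $a_1\to\pi^2/128$, and in particular $a_1\ge1/20$.

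For pairs with a pinned endpoint, (1) gives the following values, up to an error $o(1)$:

| Pair | $w^N_e(u)$ |
|---|---|
| $i\in H_B$, $j$ free | $\pi^2/96+c_i'u_j$ |
| $i\in H_T$, $j$ free | $-\pi^2/48+c_i'u_j$ |
| opposite sides of $H_B$ | $\pi/2-\pi^2/12$ |
| both in $H_T$ | $-\pi^2/12$ |

Here $|c_i'|\le2$. Evaluated at $u=h$, the first and third rows are at least $1/10$, and the other two are at most $-1/10$.

**Step 4: Fluctuations.** Let $\Phi_k^N(u)=\sum_{e\in B_k}w_e^N(u)$, and let $b_k^\circ$ be the restriction of $b_k$ to the free points.

For each fixed $N$, we have $\mathbb E\Phi_k^N(u)=\Phi_k^N(h)$, and changing $u_i$ changes $\Phi_k^N$ by at most $4b_k(i)$. Apply the bounded differences inequality, with a union bound over $k$ and all admissible $N$. Then, given the signs, apply Lemma 9 to $X_k=\sum_{e\in B_k}W_e$ with $c_i=2b_k(i)$. With probability $1-o(1)$, for the realized $N$ and all $k\le M$,
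$$
|X_k-\Phi_k^N(h)|\le C\sqrt{\log n}\,\|b_k^\circ\|. \tag{5}
$$

To control this error, define
$$
\Lambda_k=\sum_{i\in H}b_k(i)+L\sum_{i\text{ free}}\beta_ib_k(i).
$$
Since $b_k(i)/\|b_k\|\le\beta_i\le1$, we have both $\Lambda_k\ge\|b_k\|$ and $\Lambda_k\ge L\|b_k^\circ\|^2/\|b_k\|$. Multiplying them gives $\Lambda_k\ge\sqrt L\,\|b_k^\circ\|$. So the error in (5) is $o(\Lambda_k)$.

**Step 5: The close pairs.** Call a pair in $B_k$ *exceptional* if it touches $H_T$ or lies within one side of $H_B$. The second case occurs only for $k>L^{22}$, and then $\Lambda_k\ge L^{11}$. By (4), the number of exceptional pairs is at most
$$
L^5\langle\tau,b_k\rangle+L^{10}\mathbf 1\{k>L^{22}\}\le L^7k/\sqrt n+\Lambda_k/L.
$$

Extend $h$ to a vector $\hat h$ by setting $\hat h_i=\lambda g_i+1/100$ on $H$. By Step 3, $w_{ij}^N(h)-a_1(\hat h_i+\hat h_j)$ is at least

- $-|a_0|-h_i^2-h_j^2$ for pairs of free points,
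- $-3$ for exceptional pairs,
- $0$ for all other pairs.

By (A3) and (4),
$$
\langle\hat h,b_k\rangle\ge\kappa\lambda k+\Lambda_k/100-L^3k/\sqrt n .
$$
Free points satisfy $h_i^2\le3(\lambda^2+\beta_i+\tau_i)$, so
$$
\sum_{i\text{ free}}h_i^2b_k(i)\le6\lambda^2k+3\Lambda_k/L+3L^2k/\sqrt n .
$$
Summing over $B_k$ and using (5), we obtain
$$
X_k\ge\Big(a_1\kappa\lambda-6\lambda^2-\frac{CL^7}{\sqrt n}\Big)k+\Big(\frac{a_1}{100}-o(1)\Big)\Lambda_k\ge\frac{\kappa\lambda}{25}\,k. \tag{6}
$$

**Step 6: The distant pairs.** If $\|t_k\|\le L^5$, every endpoint of $T_k$ lies in $H_T$. Then $W_e\le-1/10$ on all of $T_k$.

Otherwise, define $\Lambda_k'$ like $\Lambda_k$, with $(t_k,\tau)$ in place of $(b_k,\beta)$. Step 4 applies unchanged, and $\Lambda_k'\ge\|t_k\|>L^5$. Now call a pair exceptional if it touches $H_B$. By (4), the number of such pairs is at most
$$
L^2\langle\beta,t_k\rangle\le\Lambda_k'/L+L^4k/\sqrt n. \tag{7}
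$$

Put $\hat h_i=-h_i$ for free $i$, and $\hat h_i=-\lambda g_i+1/100$ on $H$. The three pairwise bounds of Step 5 then hold for $-w_{ij}^N(h)$. Moreover,
$$
\langle\hat h,t_k\rangle\ge\kappa\lambda k+\frac{\Lambda'_k}{100}-L\langle\beta,t_k\rangle,\qquad
\sum_{i\text{ free}}h_i^2t_k(i)\le6\lambda^2k+\frac{3\Lambda'_k}{L}+3\langle\beta,t_k\rangle .
$$
Bounding the terms $\langle\beta,t_k\rangle$ by (7), we get $-\sum_{e\in T_k}W_e\ge\kappa\lambda k/25$ as in (6).

Thus the biased labeling has margin at least $\kappa\lambda/25$ with probability at least $1/2$.

**Step 7: Counting.** With unbiased signs, Step 3 labels the free points uniformly. The likelihood ratio of the biased procedure is $\prod_i(1+h_iu_i)$, and its second moment under unbiased signs is
$$
\prod_i(1+h_i^2)\le\exp(3\lambda^2n+6L^3).
$$
By the Cauchy–Schwarz inequality, a fraction at least $\frac14\exp(-3\lambda^2n-6L^3)$ of the labelings that respect the pins have margin at least $\kappa\lambda/25$.

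The labelings that respect the pins form a fraction at least $n^{-|H|}\ge\exp(-L^{12})$ of all labelings. Taking $\lambda=\max(25\delta/\kappa,\,L^8/\sqrt n)$ completes the proof. ∎

## C The distance order under Gaussian noise

Rescale so that $\sigma^2=1/2$. Then $D_{ij}^2=S_{ij}+U_{ij}$, where
$$
S_{ij}=\|s_i-s_j\|^2\in[0,\theta\sqrt d],\qquad U_{ij}=\|\xi_i-\xi_j\|^2\sim\chi_d^2 .
$$
Let $G$ and $F$ be the distribution functions of $U_{12}$ and $D_{12}^2$, and put $\bar G=1-G$ and $\bar F=1-F$. Let $g_i=1$ if $\|\xi_i\|$ is below the median of its law, and $g_i=-1$ otherwise.

We use two classical facts. First, the Gaussian measure of a ball decreases as its center moves away from the origin (Anderson, 1955). Second, standard Gaussian vectors $\zeta,\zeta'$ with cross-covariance $I/2$ satisfy $\mathbb P(\zeta\in A,\zeta'\in A)\le\mathbb P(\zeta\in A)^{4/3}$, by hypercontractivity (Nelson, 1973).

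### C.1 Estimates that are uniform in the dimension

**Lemma 11.** *For all $u\in\mathbb R$, $t>0$ and $\gamma\in(0,1)$:*

- *(a) $G(u+t\sqrt d)-G(u)\le C\sqrt t$;*
- *(b) $\bar G(u-\theta\sqrt d)\le C_{\theta,\gamma}\,\bar G(u)^{1-\gamma}$;*
- *(c) $\mathbb P(U_{12}\le u,\,U_{13}\le u)\le C\,G(u)^{1.58}$;*
- *(d) $\mathbb E\big[g_1\mathbf 1\{U_{12}\le u\}\big]\ge c\,G(u)\bar G(u)$.*

*Proof.* (a) The $\chi^2_d$ density is at most $C/\sqrt d$ for $d\ge2$, and at most $u^{-1/2}$ for $d=1$.

(b) For $u<d$ we have $\bar G(u)\ge c$, so let $u\ge d$. The density of $R=\sqrt{U_{12}}$ has logarithmic derivative $(d-1)/r-r\ge-2(r-\sqrt{d-1})_+$. Shifting it by $\theta$ gives
$$
\bar G(u-\theta\sqrt d)\le\mathbb P(R>\sqrt u-\theta)\le\mathbb E\Big[\mathbf 1\{R>\sqrt u\}\,e^{2\theta(R-\sqrt{d-1})_+}\Big].
$$
The variable $(R-\sqrt{d-1})_+$ is sub-Gaussian uniformly in $d$, so Hölder's inequality gives (b).

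(c) We may assume $u=xd$ with $0<x<1$. Put $J=\frac d2(x-1-\log x)$. The sum $U_{12}+U_{13}$ has the law of $\frac32A+\frac12A'$, with independent $\chi_d^2$ variables $A,A'$. For $s>0$, Chernoff's bound shows that the probability in (c) is at most
$$
e^{sxd}\big[(1+\tfrac32s)(1+\tfrac12s)\big]^{-d/2}\le e^{sxd}(1+\tfrac54s)^{-4d/5}.
$$
The last inequality follows from the convexity of $\log(1+s)/s$. Choosing $1+\frac54s=1/x$ gives the bound $e^{-1.6J}$.

By Stirling's formula, the density of $\log(U_{12}/d)$ at $\log x$ is at least $c\sqrt d\,e^{-J}$. As a function of $\log x\le0$, the quantity $\sqrt J$ is $(\sqrt d/2)$-Lipschitz, because $J\ge d(1-x)^2/4$. Integrating over an interval of length $d^{-1/2}$ gives
$$
G(u)\ge c\,e^{-(\sqrt J+1/2)^2}\ge c\,e^{-1.01J}.
$$
Since $1.6/1.01>1.58$, this proves (c).

(d) By Anderson's inequality, $\mathbb E[g_1\mid\xi_1-\xi_2]=\psi(U_{12})$ for a non-increasing function $\psi$. It has mean zero, and $|\psi|\le1$. Since $\mathbb E[U_{12}\mid\xi_1]=\|\xi_1\|^2+d/2$,
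$$
\mathbb E[\psi(U_{12})(d-U_{12})]=\mathbb E\,\big|\|\xi_1\|^2-\operatorname{median}(\|\xi_1\|^2)\big|\ge c\sqrt d,
$$
where the inequality uses (a). As $U_{12}$ has variance $2d$, Cauchy–Schwarz gives $\mathbb E|\psi|\ge\mathbb E\psi^2\ge c$.

The function $t\mapsto\mathbb E[\psi(U_{12})\mathbf 1\{G(U_{12})\le t\}]$ is concave on $[0,1]$. It vanishes at both ends and has maximum $\frac12\mathbb E|\psi|$. It is therefore at least $c\,t(1-t)$. ∎

**Lemma 12.** *Let $\gamma_0=0.08/(q+1)$. For all $r,r'$ and $\gamma\in(0,1)$:*

- *(i) $\mathbb P(D_{12}^2\le r,\,D_{13}^2\le r)\le C\,F(r)^{3/2+\gamma_0}$;*
- *(ii) $\mathbb P(D_{12}^2>r,\,D_{13}^2>r)\le C_\gamma\,\bar F(r)^{4/3-\gamma}$;*
- *(iii) $\mathbb P(D_{12}^2\le r,\,D_{13}^2>r')\le C_\gamma\,F(r)\,\bar F(r')^{1-\gamma}$;*
- *(iv) $\mathbb E\big[g_1\mathbf 1\{D_{12}^2\le r\}\big]\ge c\,F(r)\bar F(r)$, with $c$ depending only on $\theta$.*

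*Proof.* (i) Let $r>0$ and $K(t)=\mathbb P(S_{12}\le t)$. A ball of radius $\sqrt t$ in $\mathbb R^q$ is covered by $C$ sets of diameter $\sqrt t$, each of signal mass at most $\sqrt{K(t)}$. Hence
$$
\mathbb P(S_{12}\le t,\,S_{13}\le t)\le CK(t)^{3/2}.
$$
Covering the whole support similarly gives $K(t\sqrt d)\ge c\,t^{q/2}$ for $t\le1$. Take $t=cG(r)^2$, so that $G(r-t\sqrt d)\ge G(r)/2$ by Lemma 11(a). This shows $F(r)\ge c\,G(r)^{q+1}$.

Define $r_j$ by $G(r_j)=2^{-j}G(r)$, for $j\ge0$. The event $\{D_{12}^2\le r\}$ is almost surely covered by the events
$$
E_j=\{U_{12}\le r_j,\ S_{12}\le r-r_{j+1}\},
$$
and $\mathbb P(E_j)=2G(r_{j+1})K(r-r_{j+1})\le2F(r)$.

The square root of the probability in (i) is the $L^2$ norm of $\mathbb P(D_{12}^2\le r\mid x_1)$. By the triangle inequality, the independence of signal and noise, and Lemma 11(c), it is at most
$$
C\sum_jG(r_j)^{0.79}K(r-r_{j+1})^{3/4}\le CF(r)^{3/4}\sum_jG(r_j)^{0.04}\le CF(r)^{3/4+\gamma_0/2}.
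$$

(ii) The event forces $U_{12},U_{13}>r-\theta\sqrt d$. Apply Nelson's inequality, Lemma 11(b) and $\bar G\le\bar F$.

(iii) Given $\xi_1$, the events $\{D_{12}^2\le r\}$ and $\{U_{13}>r'-\theta\sqrt d\}$ are independent. By Anderson's inequality, their conditional probabilities are monotone in $\|\xi_1\|$ in opposite directions. The events are thus negatively correlated, and Lemma 11(b) gives the claim.

(iv) By Lemma 11(d), the left side is at least $c\,\mathbb E[G(r-S_{12})\bar G(r-S_{12})]$. If $G(r-\theta\sqrt d)\ge1/2$, this is at least $c\bar F(r)/2$. Otherwise Lemma 11(b) gives $\bar G(r)\ge c'$, and it is at least $cc'F(r)$. ∎

### C.2 Proof of Proposition 6

Let $\eta<\gamma_0/22$, and put $\gamma=\eta/24$, $k_B=n^{\eta/4}$ and $k_T=n^{1/2+\eta/4}$. For real $k\in(0,m)$, define the threshold graphs
$$
\tilde B_k=\{e:F(D_e^2)\le k/m\},\qquad\tilde T_k=\{e:\bar F(D_e^2)\le k/m\}.
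$$
Each has expected size $k$. Write $\tilde b_k$ and $\tilde t_k$ for their degree vectors.

**Step 1: Concentration.** Disjoint pairs are independent. By Lemma 12(i), the variances of $|\tilde B_k|$ and $\langle g,\tilde b_k\rangle$ are at most $C(k+k^{3/2})$. By (ii), those of $|\tilde T_k|$ and $\langle g,\tilde t_k\rangle$ are at most $C(k+n^{1/3+2\gamma}k^{4/3})$. For $k\ge k_B$ and $k\ge k_T$ respectively, these bounds are at most $Cn^{-\eta/12}k^2$.

By (iv), there is $c_1=c_1(\theta)\in(0,1]$ such that, for $k\le0.7m$,
$$
\mathbb E\langle g,\tilde b_k\rangle\ge4c_1k,\qquad\mathbb E\langle g,\tilde t_k\rangle\le-4c_1k .
$$

Let $a$ be a small multiple of $c_1$. Apply Chebyshev's inequality at the $O(\log n)$ points of a geometric grid with ratio $1+a$ in these ranges. With high probability, all four statistics are within $ak$ of their means at every grid point $k$.

Each $B_k$ with $2k_B\le k\le M$ then lies between two grid graphs whose indices and sizes are $k(1+O(a))$. The same holds for each $T_k$ with $2k_T\le k\le M$. Therefore
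$$
\langle g,b_k\rangle\ge2c_1k\quad(2k_B\le k\le M),\qquad\langle g,t_k\rangle\le-2c_1k\quad(2k_T\le k\le M). \tag{8}
$$

**Step 2: Condition (A1).** By Step 1, the first $L^{22}$ pairs lie in $\tilde B_k$ for $k=2L^{22}$. By Lemma 12(i), the expected number of pairs of adjacent edges in this graph is at most
$$
Cn^3(k/m)^{3/2+\gamma_0}\le CL^{44}n^{-2\gamma_0}\to0 .
$$

**Step 3: Condition (A2).** By Lemma 12(iii), $\mathbb E\langle\tilde b_k,\tilde t_{k'}\rangle\le Cn^{2\gamma}kk'/n$ at all grid points. Edges common to both graphs occur only if $k,k'\ge0.3m$, and they contribute at most $2m$, which is within this bound.

Apply Markov's inequality with factor $n^{\eta/8}$ to the $O(\log^2n)$ pairs of grid points. By Step 1 and monotonicity, with high probability, for all $k,k'\le M$,
$$
\langle b_k,t_{k'}\rangle\le n^{\eta/4}\max(k,k_B)\max(k',k_T)/n .
$$
This implies (A2).

**Step 4: Condition (A3).** By (A2), the graphs $B_{\lceil2k_B\rceil}$ and $T_{\lceil2k_T\rceil}$ have no common endpoint, because the inner product of their degree vectors is less than $1$. Reset $g$ to $1$ on the endpoints of the first graph and to $-1$ on those of the second.

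The inequalities in (8) now hold for the remaining small values of $k$. For larger $k$, condition (A2) shows that the reset worsens them by at most $o(k)$. The mean of the new vector is $o(1)$ with high probability. Subtracting this mean and dividing by $2$ gives (A3) with $\kappa=c_1/2$. ∎

## D Embedding dimension at least three

We prove Theorem 7 by bounding $Q=\sum_eD_e^2W_e$ from both sides. We keep the notation of Appendix C.

**Step 1: A constant margin makes $Q$ negative.** By Lemma 11(a), the $0.3$ and $0.7$ quantiles of $F$ differ by at least $c\sqrt d$. With high probability, $|\tilde B_{0.3m}|$ and $|\tilde B_{0.7m}|$ lie in $[m/4,3m/4]$.

Margin at least $\delta$ gives $X_k\ge\delta\min(k,m-k)$ for all $k$. Summation by parts as in (3) then yields
$$
Q\le-c\,\delta\,n^2\sqrt d. \tag{9}
$$

**Step 2: A decomposition of $Q$.** Translate the signal so that $\|s_i\|^2\le\theta\sqrt d$. Let $\Gamma$ be the Gram matrix of the $x_i$ minus $\frac d2I$. Then $D_{ij}^2=d+\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$ for $i\ne j$, and every entry satisfies $\mathbb E\Gamma_{ij}^2\le Cd$.

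View $W$ as a symmetric matrix with zero diagonal, and put $v=W\mathbf 1/n$. Then
$$
Q=n\sum_i\Gamma_{ii}v_i-\langle\Gamma,W\rangle .
$$
The mean distance to $\rho^*$ is constant on its sphere. So Lemma 8 gives $\|v\|=o(\sqrt n)$, and this norm does not depend on the labeling.

Let $P$ be the negative of the doubly centered matrix $(\ell_{ij})$. It is positive semidefinite (Schoenberg, 1938), with trace $(n-1)\bar\ell\le2n$. We have $W=-P+E$, where
$$
E=v\mathbf 1^\top+\mathbf 1v^\top+\bar\ell\,(I-\mathbf 1\mathbf 1^\top/n),\qquad\|E\|_F=o(n).
$$
By the Cauchy–Schwarz and Markov inequalities, with high probability
$$
Q=\langle\Gamma,P\rangle+o(n^2\sqrt d)
$$
simultaneously for all labelings.

**Step 3: Positivity.** For $d\ge n$, the smallest singular value of a standard Gaussian $n\times d$ matrix is at least $\sqrt d-2\sqrt n$ with probability at least $1-e^{-n/2}$ (Davidson and Szarek, 2001). The Gram matrix of the signal is positive semidefinite. Hence $\Gamma\succeq-2\sqrt{nd}\,I$ with high probability. For $d<n$ this bound is automatic, since $\Gamma\succeq-\frac d2I$.

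It follows that $\langle\Gamma,P\rangle\ge-4n^{3/2}\sqrt d$. So $Q\ge-o(n^2\sqrt d)$ for every labeling, which contradicts (9) for large $n$. ∎
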